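\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{\Large\bf Ridge Regression Encompasses Noise Regularization\\ and Forecast Combination in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liao, Ma, Neuhierl and Shi propose to forecast by appending pure noise to the predictors, fitting a Ridgeless regression and averaging over the noise. They argue that this improves on Ridge when the predictors share latent factors. This paper finds the best forecast in a class that contains their method with any noise distribution, together with bagging, complete subset regressions and random projections. On every design matrix, the rotation average of such a rule penalizes strong principal components at least as heavily as weak ones. In a family of Gaussian factor models, it follows that one optimally tuned Ridge forecast encompasses the whole class, at every sample size, dimension and factor strength. Gaussian noise regularization is strictly worse. For non-Gaussian approximate factor models, we find the smallest excess forecast risk attainable by rotation-invariant rules, including its leading constant. It exceeds the risk of principal components by an explicit term of the same order, and it determines how much noise should be added.
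\end{abstract}

\section{Introduction}

Forecasters with many predictors often run many regressions and average the results. They resample the observations \citep{IK}, use one predictor or a few at a time \citep{RSZ,EGT}, or project the predictors on random directions \citep{BN}. \citet{LMNS}, henceforth LMNS, add a surprising method to this list. They append columns of pure noise, interpolate the data, and average over the noise. In a factor model, this forecast approaches the accuracy of an oracle that observes the factors.

Ridge regression also approaches that oracle \citep{DGR}. The case for adding noise therefore rests on a further claim of LMNS: random shrinkage adapts to the strength of the factors in a way that one Ridge penalty cannot. They support it with a heuristic based on Jensen's inequality and with simulations. Two questions arise. Can some choice of noise, or some other way of randomizing and averaging regressions, forecast better than Ridge in a factor model? And how accurate is the best such forecast?

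We give three results. The first identifies the \emph{direction of random shrinkage} (Theorem~\ref{th:shape}). Take any average of regressions on transformed and augmented data, and average it further over rotations. The outcome is a Ridge regression with a separate penalty for each principal component, and the penalties increase with the eigenvalues. This holds exactly, for every design matrix. Random shrinkage thus separates strong from weak components less sharply than Ridge does.

The second and main result is \emph{forecast encompassing in finite samples} (Theorem~\ref{th:main}). In the Gaussian factor models of Section~\ref{sec:finite}, the best Ridge forecast $\widehat y^R$ and any combination $\widehat y$ satisfy
\[
\E(y_{\new}-\widehat y)^2\ \ge\ \E(y_{\new}-\widehat y^R)^2+\E(\widehat y-\widehat y^R)^2 .
\]
A combination loses at least its mean squared distance from Ridge. The models include any number of equally strong factors with an arbitrary target, and factors of arbitrary strengths with a target whose loadings scale with those strengths. Ridge need not be the best linear forecast in these models, so the result is not a restatement of Bayes optimality. It also depends on where the signal lies: it fails when the coefficients lean toward the weak components (Proposition~\ref{pr:converse}).

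The third result gives the \emph{cost of combining} (Theorem~\ref{th:floor}). It allows non-Gaussian data, serially dependent factors of unequal strength, and cross-sectionally correlated errors. We compute the smallest excess risk of all rotation-invariant combinations. Ridge attains it to first order, and principal components improve on it by a constant factor. Gaussian noise also attains it. With strong factors and $n$ observations, this takes of order $n^{3/2}$ noise columns, rather than the $n^{4/3}$ suggested by LMNS.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. A Haar matrix is uniformly distributed on the orthogonal group. A random symmetric matrix $M$ is \emph{invariant} if $OMO'$ has the law of $M$ for every orthogonal $O$. We write $b_n\asymp c_n$ when $b_n/c_n$ is bounded away from zero and infinity.

\section{Model and forecast combinations}

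\subsection{Factor model and working model}

The target and the $p$ observed predictors are driven by $K$ factors,
\begin{equation}\label{eq:factor}
y_t=\rho'f_t+\epsilon_t,\qquad x_t=\Lambda f_t+u_t,\qquad t\in\{1,\dots,n\}\cup\{\new\}.
\end{equation}
Rows of $\Lambda$ may vanish, so some observed predictors may be uninformative. The working model is the linear projection
\begin{equation}\label{eq:working}
y_t=x_t'\beta+e_t,\qquad \Sigma=\E x_tx_t',\qquad \sigma_e^2=\E e_t^2 .
\end{equation}
Stack the sample as $y=F\rho+\epsilon$ and $X=F\Lambda'+U$. Let $s$ be the rank of $X$, and write its singular value decomposition as
\[
X=\sum_{i=1}^s d_i\ell_iv_i',\qquad a_i=d_i^2,\qquad a_1\ge\dots\ge a_s>0 .
\]
Complete $(\ell_i)$ and $(v_i)$ to orthonormal bases. Put $a=(a_1,\dots,a_s)$, and $a_i=0$ for $i>s$.

A \emph{filter} $g\in[0,1]^s$ defines the forecast $\widehat y_g=x_{\new}'H_gy$, where
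\begin{equation}\label{eq:filter}
H_g=\sum_{i=1}^s\frac{g_i}{d_i}v_i\ell_i',\qquad g_i=\frac{a_i}{a_i+\lambda_i}.
\end{equation}
The second equation defines the \emph{effective penalty} $\lambda_i\in[0,\infty]$ of the $i$th component. Ridge is the filter $g(\lambda)$ with all penalties equal to $\lambda$. Regression on $K$ principal components is the filter $g^{PC}$ with $K$ ones followed by zeros. We write $r_i=1-g_i$ for $i\le s$, and $r_i=1$ for $s<i\le p$.

\subsection{Combinations of regressions}

A \emph{base regression} is specified by $\omega=(R,C,Z)$. The $k\times n$ matrix $R$ transforms the observations, the $p\times q$ matrix $C$ transforms the predictors, and the $k\times m$ matrix $Z$ holds artificial columns. The sizes $k,q,m$ are arbitrary. Run the Ridgeless regression of $Ry$ on $[RXC,\,Z]$ and discard the coefficients of $Z$. The forecast is $x_{\new}'H_\omega(X)y$, where
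\begin{equation}\label{eq:base}
H_\omega(X)=[C,\,0]\,[RXC,\,Z]^+R
\end{equation}
and $+$ denotes the Moore--Penrose inverse. A \emph{combination} is a forecast
\[
\widehat y=x_{\new}'H(X)y,\qquad H(X)=\E_\omega H_\omega(X).
\]
The law of $\omega$ may depend on the eigenvalues $a$, but not otherwise on the data. Our only other requirement is that
\begin{equation}\label{eq:integrable}
\E_{\omega,O_1,O_2}\|H_\omega(O_1XO_2)\|<\infty
\end{equation}
for independent Haar matrices $O_1,O_2$. This is needed because a regression at the interpolation threshold may have no mean.

The class contains the following methods, and any mixture of them.
\begin{itemize}
\item \emph{Noise regularization} has $R=I_n$ and $C=I_p$, with any law for $Z$. We call it \emph{Gaussian} when $Z$ has i.i.d.\ $N(0,1)$ entries. This is the denoised forecast of LMNS.
\item \emph{Ridge} has $R=I_n$, $C=I_p$ and $Z=\sqrt\lambda\,I_n$.
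\item \emph{Bagging and averaging across estimation windows} let $R$ select or reweight rows.
\item \emph{Complete subset regressions and averages of univariate forecasts} let $C$ select columns.
\item \emph{Random projections and sketches} use dense random $C$ or $R$.
\end{itemize}
Replacing $\E_\omega$ by an average of finitely many independent draws can only raise the mean squared error (MSE), by Jensen's inequality.

The \emph{rotation average} of a combination is
\[
\bar H(X)=\E_{O_1,O_2}\big[O_2\,H(O_1XO_2)\,O_1\big].
\]
It is the combination with $(R,C)$ replaced by $(RO_1,O_2C)$. We call a combination \emph{spherical} if $H=\bar H$. Noise regularization is spherical whenever $ZZ'$ is invariant, and so are Gaussian projections and sketches.

\section{Noise regularization and Ridge}

\subsection{The direction of random shrinkage}

Define the set of filters
\[
\G(a)=\big\{g\in[0,1]^s:\ g_1\ge\dots\ge g_s\ \text{ and }\ \lambda_1\ge\dots\ge\lambda_s\big\}.
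\]
The first result requires no statistical model.

\begin{theorem}\label{th:shape}
Let $X$ be any nonzero $n\times p$ matrix.
\begin{enumerate}
\item For every combination, $\bar H(X)=H_g$ for some $g\in\G(a)$.
\item Gaussian noise regularization with $m>n-s$ columns is a spherical combination, and $\lambda_i>\lambda_j$ whenever $a_i>a_j>0$. If $m>n+1$, then $m-n-1\le\lambda_i\le m$ for all $i\le s$.
\end{enumerate}
\end{theorem}

To interpret Part (i), fix a component $k$ and consider Ridge with penalty $\lambda_k$. It keeps at least as much of every stronger component as the combination does, and at most as much of every weaker one. In this sense Ridge is the sharpest filter that averaging can produce.

The bound $\lambda_i\le m$ is the Jensen inequality of LMNS. It says that $m$ noise columns shrink less than the particular penalty $\lambda=m$. A smaller Ridge penalty does that too. What distinguishes noise from Ridge is the strict ordering in Part (ii), and this puts the larger penalties on the leading components.

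Two facts drive the proof. In two dimensions, averaging over the orientation of a penalty matrix gives exactly a Ridge regression (Lemma~\ref{lem:two}). In addition, the transformations of rows and columns can be merged into one additive penalty matrix. Up to a limit, every spherical combination is thus a form of noise regularization.

\subsection{Finite samples: Ridge encompasses all combinations}\label{sec:finite}

\begin{assumption}\label{as:gauss}
The data follow \eqref{eq:working}, where:
\begin{enumerate}
\item $\Sigma=O\Sigma_0O'$ and $\beta=O\beta_0$. The matrix $\Sigma_0$ is fixed and positive definite. The Haar matrix $O$ is independent of $(\beta_0,\sigma_e^2)$, which may be fixed or random, and $\bar\sigma^2=\E\sigma_e^2\in(0,\infty)$.
\item Given the parameters, all $x_t\sim N(0,\Sigma)$ and $e_t\sim N(0,\sigma_e^2)$ are independent.
\item $B:=\E[\beta\beta'\mid\Sigma]=c_0I_p-c_1\Sigma^{-1}\ne0$ for constants $c_0,c_1$.
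\end{enumerate}
\end{assumption}

Condition (i) says that the forecaster does not know the orientation of the loadings. Some such condition is needed when $C$ is unrestricted, since one could otherwise take $C=\beta$. It is not needed for noise regularization or bagging, as Theorem~\ref{th:main}(iii) shows.

Condition (iii) holds with $c_0=c_1>0$ in two families of factor models. Let $f_t\sim N(0,I_K)$, $u_t\sim N(0,I_p)$ and $\epsilon_t\sim N(0,\sigma^2)$ be independent in \eqref{eq:factor}, and let $\Lambda=O\Lambda_0$. Then $\Sigma=I_p+\Lambda\Lambda'$, and
\[
\beta=\Lambda(I_K+\Lambda'\Lambda)^{-1}\rho,\qquad I_p-\Sigma^{-1}=\Lambda(I_K+\Lambda'\Lambda)^{-1}\Lambda' .
\]

\medskip\noindent\textbf{Case I: Equal strengths, any target.} Let $\Lambda'\Lambda=\psi I_K$ with $\psi>0$, and fix any $\rho\ne0$. This places no restriction on the loadings when $K=1$. Given $\Sigma$, the vector $\beta$ is uniform on a sphere in the column space of $\Lambda$. Both $B$ and $I_p-\Sigma^{-1}$ are then positive multiples of the projection on that space.

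\medskip\noindent\textbf{Case II: Any strengths, random target.} Let $\Lambda_0\ne0$ be arbitrary, and let $\rho$ be independent of $O$ with $\E\rho\rho'=c(I_K+\Lambda'\Lambda)$, $c>0$. Then $B=c(I_p-\Sigma^{-1})$.

\medskip
Let $\E_a$ denote expectation given $a$. Let $\lambda^*=\lambda^*(a)$ minimize $\E_a(y_{\new}-\widehat y_{g(\lambda)})^2$ over $\lambda\in[0,\infty]$, and put $\widehat y^R=\widehat y_{g(\lambda^*)}$. This tuning uses $\Sigma_0,c_0,c_1,\bar\sigma^2$ and $a$. A competing combination may use the same information.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:gauss} holds with $c_1\ge0$. For all $n,p\ge1$, almost surely:
\begin{enumerate}
\item Every combination $\widehat y$ satisfies
\begin{equation}\label{eq:main}
\E_a(y_{\new}-\widehat y)^2\ \ge\ \E_a(y_{\new}-\widehat y^R)^2+\E_a(\widehat y-\widehat y^R)^2 .
\end{equation}
\item If $\min(n,p)\ge2$, Gaussian noise regularization has strictly larger MSE than $\widehat y^R$ for every $m>\max(n-p,0)$.
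\item For combinations with $C=I_p$, both statements hold for each fixed value of $O$.
\end{enumerate}
\end{theorem}

For forecasts with finite MSE, \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:encompass}
\E_a\big[(y_{\new}-\widehat y^R)(\widehat y-\widehat y^R)\big]\le0 .
\end{equation}
This is a one-sided form of forecast encompassing \citep{CH}. A forecaster who has $\widehat y^R$ gains nothing by giving positive weight to any combination.

Theorem~\ref{th:main} does not follow from Theorem~\ref{th:shape} one component at a time. Sample and population eigenvectors differ, so the out-of-sample MSE couples all components. We remove the coupling by integration by parts on the orthogonal group. The gradient of the MSE at Ridge then depends on the variances $\E[v_i'\Sigma v_i\mid X]$, and Lemma~\ref{lem:order} shows that these are ordered as the sample eigenvalues are.

The sign condition on $c_1$ is necessary.

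\begin{proposition}\label{pr:converse}
Suppose Assumption~\ref{as:gauss} holds with $c_1<0$, that $\min(n,p)\ge2$, and that $\Sigma_0$ is not a multiple of $I_p$. For almost every $a$ and all sufficiently small $h>0$, the combination $(1-h)\widehat y^R$ has strictly smaller conditional MSE than $\widehat y^R$.
\end{proposition}

Within Assumption~\ref{as:gauss}, then, averaging can beat Ridge precisely when the coefficients are larger along the weak components. The factor models above have the opposite property.

\subsection{Large samples: the cost of combining}

We now fix the loadings and drop normality.

\begin{assumption}\label{as:large}
Model \eqref{eq:factor} holds with $K$ fixed and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$.
\begin{enumerate}
\item $U=W\Sigma_u^{1/2}$, where $W$ is independent of $F$. Its entries are i.i.d.\ from a fixed law with mean zero, variance one and finite fourth moment. The eigenvalues of $\Sigma_u$ lie in a fixed interval $[c_u,C_u]\subset(0,\infty)$.
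\item $F'F/n\to I_K$ in probability. Given $(F,U)$, the vector $\epsilon$ has mean zero and covariance $\sigma^2I_n$, with $\sigma>0$ fixed.
\item $(f_{\new},u_{\new},\epsilon_{\new})$ is independent of the sample, with mean zero and covariance $\diag(I_K,\Sigma_u,\sigma^2)$.
\item The smallest eigenvalue $\psi$ of $\Lambda'\Lambda$ satisfies $\psi\to\infty$ and $\psi=O(n)$. Moreover $\|\rho\|=O(1)$, and $\eta=(\Lambda'\Lambda)^{-1}\rho$ satisfies $\|\eta\|\asymp1/\psi$.
\end{enumerate}
\end{assumption}

The factors may be serially dependent, and their strengths may diverge slowly and at different rates. The condition on $\eta$ says that the target loads on a factor of the weakest order. It is automatic if all strengths have the same order, as in LMNS, and $\|\rho\|\asymp1$.

Let $\mathcal E(g)=\E[(y_{\new}-\widehat y_g)^2\mid F,U]-\sigma^2$ be the excess MSE over the oracle. Put $b_0=\Lambda\eta$ and
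\[
\mathcal E_0=\frac{K\sigma^2}{n}+b_0'\Sigma_ub_0,\qquad
\Delta=2\sigma\|\eta\|\Big(\frac{\tr\Sigma_u^2}{n}\Big)^{1/2},\qquad
\lambda^\circ=\Big(\frac{\sigma^2n^3\tr\Sigma_u^2}{\|\eta\|^2}\Big)^{1/4}.
\]
Then $\mathcal E_0\asymp\Delta\asymp1/\psi$ and $\lambda^\circ\asymp n\sqrt\psi$.

\begin{theorem}\label{th:floor}
Under Assumption~\ref{as:large}:
\begin{enumerate}
\item The infimum of the excess MSE over all spherical combinations is $\mathcal E_0+\Delta+o_P(1/\psi)$.
\item Ridge with $\lambda/\lambda^\circ\to1$ has excess MSE $\mathcal E_0+\Delta+o_P(1/\psi)$. So does Gaussian noise regularization with $m/\lambda^\circ\to1$.
\item Regression on $K$ principal components has excess MSE $\mathcal E_0+o_P(1/\psi)$.
\end{enumerate}
\end{theorem}

Thus $\Delta$ is what a forecaster pays for averaging regressions instead of extracting a known number of factors. No spherical rule reduces it.

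\begin{remark}
For strong factors, $\psi\asymp n$, the rule of LMNS adds $m\asymp n^{4/3}$ columns. Lemma~\ref{lem:risk}, the bound \eqref{eq:Vlow} and $\lambda_K\le m$ show that the excess MSE is then at least of order $n^{-2/3}$. The choice $m\sim\lambda^\circ\asymp n^{3/2}$ gives order $n^{-1}$.
\end{remark}

\begin{remark}
Suppose that the $(f_t,u_t,\epsilon_t)$ are also i.i.d.\ centered Gaussian. The law of the sample is then unchanged by rotating the observations. By Jensen's inequality, any combination with $C=I_p$ has MSE at least that of its rotation average. Hence noise of any distribution has expected excess MSE at least $(1-o(1))(\mathcal E_0+\Delta)$.
\end{remark}

\subsection{Relation with the literature on ensembles}

Several asymptotic equivalences with Ridge are known. \citet{KLS} show that many small noise predictors act as a Ridge penalty. \citet{LJB} show that tuned ensembles of least squares fits reach the optimal Ridge risk for isotropic predictors. \citet{DPK} and \citet{PD} obtain equivalences for subsampling with general covariances, and \citet{PL} do so for asymptotically free sketches. These results treat particular schemes in limits where the difference from Ridge vanishes. Theorem~\ref{th:main} signs that difference at each $n$ and $p$, and covers all schemes at once. Its boundary case $c_1=0$ is the classical optimality of Ridge among linear forecasts under an isotropic prior. For $c_1>0$ that argument is unavailable.

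That averaging over rotations preserves the sample eigenvectors is known from \citet{MTS} and \citet{THM}. The contribution of Theorem~\ref{th:shape} is the ordering of the penalties and its validity for the whole class. The variances $v_i'\Sigma v_i$ are the oracle eigenvalues of nonlinear covariance shrinkage \citep{LP,BBP}. We order their conditional means with the eigenvector flow of \citet{BY}. The role of alignment between coefficients and eigenvalues in Ridge regression is studied by \citet{WX}. The gap $\Delta$ reflects the known saturation of Ridge relative to principal components \citep{DFH}; Theorem~\ref{th:floor} shows that every spherical combination inherits it.

Reported gains from other forms of augmentation are consistent with our results. \citet{DKM} show that ensembles can improve on one Ridge regression when the predictors form known groups, which is information about orientation. \citet{CHP} generate artificial predictors from an estimated factor model, so their added columns depend on the sample eigenvectors.

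\section{Conclusion}

Randomizing and averaging regressions, without knowledge of the loadings, can only flatten the Ridge filter (Theorem~\ref{th:shape}). In the Gaussian factor models considered here, flattening never helps at any sample size (Theorem~\ref{th:main}). In general approximate factor models it does not help to first order, and its best performance falls short of principal components by a computable amount (Theorem~\ref{th:floor}).

The comparison is with optimally tuned Ridge. It does not rank cross-validation procedures, so it does not contradict the numerical results of LMNS, although it suggests looking to the tuning step for their explanation. We have not proved \eqref{eq:main} when $B$ is a general increasing function of $\Sigma$, and Theorem~\ref{th:floor} omits the case $p/n\to1$.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:two}
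Let $b_1,b_2>0$, let $S$ be a positive semidefinite $2\times2$ matrix with eigenvalues $s_1,s_2$, and let $O$ be a rotation through a uniform angle. Then
\[
\E\big[(\diag(b_1,b_2)+OSO')^{-1}\big]_{ii}=\frac1{b_i+\lambda(S)},\qquad i=1,2,
\]
where $\lambda(S)$ is the average of $s_1,s_2$ with weights proportional to $\{(b_1+s_k)(b_2+s_k)\}^{-1/2}$, $k=1,2$.
\end{lemma}

\begin{proof}
Take $S$ diagonal and let $\phi$ be the angle. Define $\pi_1,\pi_2>0$ by $\pi_1^2=(b_1+s_1)(b_2+s_2)$ and $\pi_2^2=(b_1+s_2)(b_2+s_1)$. The $(1,1)$ entry of the inverse is
\[
\frac{(b_2+s_2)\cos^2\phi+(b_2+s_1)\sin^2\phi}{\pi_1^2\cos^2\phi+\pi_2^2\sin^2\phi}.
\]
The mean of $\cos^2\phi/(\pi_1^2\cos^2\phi+\pi_2^2\sin^2\phi)$ is $1/\{\pi_1(\pi_1+\pi_2)\}$, and the sine term is symmetric. So the mean $z$ of the entry satisfies
\[
(\pi_1+\pi_2)z=\sum_{k=1}^2\frac{\pi_k}{b_1+s_k},\qquad
(\pi_1+\pi_2)(1-b_1z)=\sum_{k=1}^2\frac{\pi_ks_k}{b_1+s_k}.
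\]
Hence $1/z-b_1$ is the average of $s_1,s_2$ with weights in the ratio
\[
\frac{\pi_1/(b_1+s_1)}{\pi_2/(b_1+s_2)}=\left\{\frac{(b_1+s_2)(b_2+s_2)}{(b_1+s_1)(b_2+s_1)}\right\}^{1/2}.
\]
This ratio is symmetric in $b_1,b_2$, so the $(2,2)$ entry gives the same $\lambda(S)$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\Sigma_0$ be positive definite and $a_1\ge\dots\ge a_p$. For orthogonal $Q$, write $(\Sigma_{ij})=Q\Sigma_0Q'$ and $(\Theta_{ij})=Q\Sigma_0^{-1}Q'$. Let $Q$ have density proportional to $\exp(-\frac12\sum_ia_i\Theta_{ii})$ with respect to Haar measure, and put $\mu_i=\E\Sigma_{ii}$. Then
\begin{enumerate}
\item $(a_i-a_j)\E[\Theta_{ij}\Sigma_{ij}]=\mu_j-\mu_i$;
\item $\mu_1\ge\dots\ge\mu_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} For $i\ne j$, rotate rows $i$ and $j$ of $Q$. At angle zero, the derivatives of $\Theta_{ii}$, $\Theta_{jj}$ and $\Sigma_{ij}$ are $2\Theta_{ij}$, $-2\Theta_{ij}$ and $\Sigma_{jj}-\Sigma_{ii}$. The Haar integral of $\Sigma_{ij}\exp(-\frac12\sum_ka_k\Theta_{kk})$ does not depend on the angle. Setting its derivative to zero gives the identity.

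\textbf{Part (ii).} By continuity, assume that $\Sigma_0$ has distinct eigenvalues. Let $M_\tau=-\Sigma_0^{-1}+\Gamma_\tau$, where $\Gamma_\tau$ is symmetric matrix Brownian motion with variances $\tau$ off the diagonal and $2\tau$ on it. Denote its eigenvalues by $\xi_1(\tau)\ge\dots\ge\xi_p(\tau)$ and its unit eigenvectors by $q_i(\tau)$.

We use the following result of \citet[Theorems 2.3 and 3.1, one particle, with time rescaled]{BY}. Almost surely the eigenvalues never collide. For a fixed vector $w$, the moments $z_i(\tau)=\E[(w'q_i(\tau))^2\mid\xi(\cdot)]$, given the whole eigenvalue path, solve
\begin{equation}\label{eq:flow}
\dot z_i=\sum_{j\ne i}\kappa_{ij}(z_j-z_i),\qquad \kappa_{ij}=(\xi_i-\xi_j)^{-2}.
\end{equation}
Summing over the columns $w$ of $\Sigma_0^{1/2}$ shows that $z_i=\E[q_i'\Sigma_0q_i\mid\xi(\cdot)]$ also solves \eqref{eq:flow}. Its initial values are the eigenvalues of $\Sigma_0$ in decreasing order.

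The gaps $\delta_i=z_i-z_{i+1}$ solve a linear system with continuous coefficients. In the equation for $\dot\delta_i$, the coefficient of $\delta_l$ is
\[
\sum_{j\le l}(\kappa_{ij}-\kappa_{i+1,j})\quad\text{if }l<i,\qquad
\sum_{j>l}(\kappa_{i+1,j}-\kappa_{ij})\quad\text{if }l>i.
\]
Both are nonnegative, because $\kappa_{ij}$ decreases with $|\xi_i-\xi_j|$. A linear system with nonnegative off-diagonal coefficients preserves nonnegativity. Hence $z_1(1)\ge\dots\ge z_p(1)$, and so the $\E[q_i(1)'\Sigma_0q_i(1)\mid\xi(1)]$ are ordered in the same way.

The density of $M_1$ is proportional to $\exp\{-\frac14\tr M^2-\frac12\tr(M\Sigma_0^{-1})\}$. Given $\xi(1)=(a_1,\dots,a_p)$, the matrix with rows $q_i(1)'$ therefore has the law of $Q$, up to signs of the rows. This proves (ii) for Lebesgue almost every ordered vector $(a_1,\dots,a_p)$. Continuity extends it to all of them.
\end{proof}

\subsection{Proof of Theorem~\ref{th:shape}}

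\begin{proof}
For $i<j\le s$, define
\[
\chi_{ij}(x)=\frac{a_jx}{a_i-(a_i-a_j)x},\qquad 0\le x\le1 .
\]
This function maps $a_i/(a_i+\lambda)$ to $a_j/(a_j+\lambda)$. It is convex, strictly so if $a_i>a_j$, and $\chi_{ij}(x)\le x$. A filter lies in $\G(a)$ if and only if $\chi_{ij}(g_i)\le g_j\le g_i$ for all $i<j$. Thus $\G(a)$ is compact and convex. Put $D=\diag(d_1,\dots,d_s)$.

\textbf{Part (i).} \emph{Step 1: an additive penalty.} Let $M$ be an invariant positive definite $s\times s$ matrix. We claim that
\begin{equation}\label{eq:additive}
g_i=a_i\,\E[(D^2+M)^{-1}]_{ii}
\end{equation}
defines an element of $\G(a)$. Clearly $g_i\in[0,1]$. Let $J=\{i,j\}$, and let the subscript $c$ denote the other indices. The $J$ block of $(D^2+M)^{-1}$ is $(\diag(a_i,a_j)+S)^{-1}$, where
\[
S=M_{JJ}-M_{Jc}(D^2_{cc}+M_{cc})^{-1}M_{cJ}.
\]
The matrix $S$ is positive semidefinite. It is invariant, because rotating the coordinates in $J$ conjugates $S$ and preserves the law of $M$. Lemma~\ref{lem:two} gives
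\begin{equation}\label{eq:pair}
g_i=\E\frac{a_i}{a_i+\lambda(S)},\qquad g_j=\E\frac{a_j}{a_j+\lambda(S)} .
\end{equation}
So $g_j\le g_i$, and Jensen's inequality gives $g_j\ge\chi_{ij}(g_i)$.

\emph{Step 2: transformations on both sides.} Let $N$ and $P$ be independent Haar conjugates of fixed positive semidefinite matrices of sizes $n$ and $p$. We claim that
\begin{equation}\label{eq:regular}
T(X)=\E\big[PX'(I_n+NXPX')^{-1}N\big]
\end{equation}
equals $H_g$ for some $g\in\G(a)$. By continuity and the closedness of $\G(a)$, we may take $N$ and $P$ positive definite.

We have $T(O_1XO_2)=O_2'T(X)O_1'$ for all orthogonal $O_1,O_2$. The matrix $X$ is unchanged if we reverse both $\ell_i$ and $v_i$ for some $i\le s$, or just one of them for some $i>s$. Hence $v_i'T\ell_j=0$ unless $i=j\le s$. So $T=\sum_i(g_i/d_i)v_i\ell_i'$ with $g_i=d_iv_i'T\ell_i$. Differentiating the log determinant gives
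\[
g_i=\frac{d_i}2\frac{\partial\Phi}{\partial d_i},\qquad \Phi=\E\log\det(I_n+NXPX').
\]
Let $\tilde N=(\ell_i'N\ell_j)_{i,j\le s}$ and $\tilde P=(v_i'Pv_j)_{i,j\le s}$. These are independent and invariant, and
\[
\Phi=\E\log\det(I_s+YY'),\qquad Y=\tilde N^{1/2}D\tilde P^{1/2}.
\]

We now move $D$ to the left by Gelfand's transposition argument. Call a square random matrix bi-invariant if its law is unchanged by orthogonal multiplication on either side. Such a law is determined by the law of the singular values, so it is unchanged by transposition. If $Y_1,Y_2$ are independent and bi-invariant, their product is bi-invariant, and
\[
Y_1Y_2\overset{d}{=}(Y_1Y_2)'=Y_2'Y_1'\overset{d}{=}Y_2Y_1 .
\]
With new independent $s\times s$ Haar matrices, put $Y_1=O_1\tilde N^{1/2}$, $Y_2=O_2DO_3$ and $Y_3=\tilde P^{1/2}O_4$. These are independent and bi-invariant. The singular values of $Y$, $Y_1Y_2Y_3$, $Y_2Y_1Y_3$ and $DY_1Y_3$ therefore all have the same law.

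Let $M=(Y_1Y_3Y_3'Y_1')^{-1}$. It is invariant, its law does not depend on $D$, and its eigenvalues are bounded away from zero and infinity. Then
\[
\Phi=\E\log\det(I_s+DM^{-1}D)=\E\log\det(D^2+M)-\E\log\det M .
\]
Differentiating yields \eqref{eq:additive}, and Step 1 proves the claim.

\emph{Step 3: a general combination.} Fix $\omega$ and let $A=[RXC,\,Z]$. For $\delta>0$, define
\[
H_{\omega,\delta}(X)=[C,\,0]A'(AA'+\delta I_k)^{-1}R=PX'(I_n+NXPX')^{-1}N,
\]
where now $P=CC'$ and $N=R'(ZZ'+\delta I_k)^{-1}R$. Its rotation average has the form \eqref{eq:regular}, and $H_{\omega,\delta}\to H_\omega$ pointwise as $\delta\downarrow0$.

To dominate this convergence, note that $\|A'(AA'+\delta I_k)^{-1}Ry\|\le\|A^+Ry\|$. Split $A^+Ry$ into blocks $\theta_1,\theta_2$. They lie in the row spaces of $C$ and $Z$, respectively, so
\[
\theta_1=C^+H_\omega y,\qquad \theta_2=Z^+(AA^+Ry-RXH_\omega y).
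\]
Thus $\|H_{\omega,\delta}(X)\|\le c\,(1+\|H_\omega(X)\|)$, where $c$ depends only on $\omega$ and $\|X\|$. By \eqref{eq:integrable}, dominated convergence applies to the rotation average for almost every $\omega$. Since $\G(a)$ is closed, the rotation average of $H_\omega$ is a filter in $\G(a)$. Since $\G(a)$ is also convex, the same holds after averaging over $\omega$.

\textbf{Part (ii).} As $m>n-s$, the matrix $[X,Z]$ has full row rank almost surely, and $H_\omega=X'(XX'+ZZ')^{-1}$. Use the basis $(\ell_i)$, in which $Z$ is still standard Gaussian. Let $Z_1$ be its first $s$ rows and $Z_2$ the rest. Block inversion gives
\[
\|H_\omega\|\le d_1a_s^{-1}(1+\|Z_1\|\,\|Z_2^+\|).
\]
Each column of $Z_2^+$ has norm distributed as $(\chi^2_{m-n+s+1})^{-1/2}$, which has a finite mean. This verifies \eqref{eq:integrable}. The invariance of $ZZ'$ gives $H=\bar H$.

For $J\subset\{1,\dots,s\}$, the $J$ block of $(XX'+ZZ')^{-1}$ is $(\diag(a_i)_{i\in J}+S)^{-1}$, where
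\[
S=Z_J\Pi Z_J',\qquad \Pi=I_m-Z_c'(A_c+Z_cZ_c')^{-1}Z_c,
\]
and $A_c=\diag(a_i)_{i\le n,\,i\notin J}$. The matrix $\Pi$ is independent of $Z_J$, and
\begin{equation}\label{eq:Pi}
\xi'\Pi\xi=\min_w\big\{\|\xi-Z_c'w\|^2+w'A_cw\big\}\le\|\xi\|^2 .
\end{equation}
The minimum is positive unless $\xi$ lies in the row space of $Z_2$, so $\Pi\ne0$.

For $J=\{i,j\}$, formula \eqref{eq:pair} holds with $0<\lambda(S)\le\|Z_J\|^2$ almost surely. Since $\|Z_J\|$ is arbitrarily small with positive probability, $\lambda(S)$ is not constant. If $a_i>a_j$, Jensen's inequality is strict, and $\lambda_i>\lambda_j$.

For $J=\{i\}$ and $m>n+1$, \eqref{eq:Pi} shows that $\Pi$ dominates the projection on the kernel of $Z_c$. So $S$ lies between a $\chi^2_{m-n+1}$ and a $\chi^2_m$ variable. Hence $\E S\le m$ and $\E S^{-1}\le(m-n-1)^{-1}$. The function $a_i/(a_i+S)$ is convex and decreasing in $S$, and concave and increasing in $1/S$. Jensen's inequality gives both bounds on $\lambda_i$.
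\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Almost surely $s=\min(n,p)$ and $a_1>\dots>a_s$.

\textbf{Part (i).} \emph{Step 1: reduction to filters.} We may assume that the left side of \eqref{eq:main} is finite, and prove \eqref{eq:encompass}. For orthogonal $O_1,O_2$, the map
\[
(X,y,x_{\new},y_{\new})\mapsto(O_1XO_2,\,O_1y,\,O_2'x_{\new},\,y_{\new})
\]
preserves the joint law, and leaves $a$ and $\widehat y^R$ unchanged. It sends $\widehat y$ to $x_{\new}'O_2H(O_1XO_2)O_1y$. The left side of \eqref{eq:encompass} is affine in $\widehat y$, so it is unchanged when $H$ is replaced by $\bar H$. Fubini's theorem applies here by the Cauchy--Schwarz inequality. By Theorem~\ref{th:shape}, it suffices to treat $\widehat y=\widehat y_g$ with $g\in\G(a)$.

\emph{Step 2: the gradient at Ridge.} Write $\Sigma_{ij}$, $\Theta_{ij}$ and $B_{ij}$ for the entries of $\Sigma$, $\Sigma^{-1}$ and $B$ in the basis $(v_i)$. By Bayes' formula, the law of $(\Sigma_{ij})$ given $X$ is that of Lemma~\ref{lem:order}. In particular, it depends only on $a$. Since
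\[
H_gy-\beta=-\sum_{i\le p}r_iv_iv_i'\beta+H_ge,\qquad e=(e_1,\dots,e_n)',
\]
we have $\E_a(y_{\new}-\widehat y_g)^2=\bar\sigma^2+L(g)$, where
\begin{equation}\label{eq:L}
L(g)=\sum_{i,j\le p}r_ir_j\E_a[\Sigma_{ij}B_{ij}]+\bar\sigma^2\sum_{i\le s}\frac{g_i^2\mu_i}{a_i}.
\end{equation}
As $\lambda\to\infty$,
\[
L(g(\lambda))=L(0)-\frac2\lambda\sum_{i\le s}a_i\E_a(\Sigma B)_{ii}+O(\lambda^{-2}).
\]
The matrix $\Sigma B$ is positive semidefinite and nonzero, and its orientation has a positive density. So $\E_a(\Sigma B)_{ii}>0$, and $\lambda^*<\infty$.

At $g=g(\lambda)$ with $0\le\lambda<\infty$, we have $r_j-r_i=r_j(a_i-a_j)/(a_i+\lambda)$ for all $i\le s$ and $j\le p$. Also $\Sigma B=c_0\Sigma-c_1I_p$, and $B_{ij}=-c_1\Theta_{ij}$ for $i\ne j$. Lemma~\ref{lem:order}(i) therefore gives
\begin{align*}
\sum_jr_j\E_a[\Sigma_{ij}B_{ij}]
&=r_i\E_a(\Sigma B)_{ii}+\sum_j(r_j-r_i)\E_a[\Sigma_{ij}B_{ij}]\\
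&=\frac{\lambda(c_0\mu_i-c_1)+c_1\sum_jr_j(\mu_i-\mu_j)}{a_i+\lambda}.
\end{align*}
Consequently
\begin{equation}\label{eq:grad}
\nabla_i:=\frac12\frac{\partial L}{\partial g_i}(g(\lambda))=\frac{\alpha_0-\alpha_1\mu_i}{a_i+\lambda},
\end{equation}
where the constants
\[
\alpha_0=c_1\Big(\lambda+\sum_{j\le p}r_j\mu_j\Big),\qquad \alpha_1=c_0\lambda+c_1\sum_{j\le p}r_j-\bar\sigma^2
\]
do not depend on $i$. With $w_i=a_i/(a_i+\lambda)^2$, we also have
\begin{equation}\label{eq:slope}
L'(\lambda):=\frac{d}{d\lambda}L(g(\lambda))=-2\sum_{i\le s}\nabla_iw_i .
\end{equation}

\emph{Step 3: one change of sign.} Set $\lambda=\lambda^*$ and $g^*=g(\lambda^*)$. Since $c_1\ge0$, we have $\alpha_0\ge0$. If $\alpha_1\le0$, every $\nabla_i$ is nonnegative. If $\alpha_1>0$, the numerator in \eqref{eq:grad} is nondecreasing in $i$ by Lemma~\ref{lem:order}(ii). In both cases there is $k\in\{1,\dots,s\}$ such that $\nabla_i\le0$ for $i<k$ and $\nabla_i\ge0$ for $i>k$.

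For $g\in\G(a)$ and $0\le h\le1$, the filter $g^*+h(g-g^*)$ lies in $\G(a)$. Its penalties are ordered, and they all equal $\lambda^*$ at $h=0$. Their derivatives at $h=0$, namely $\dot\lambda_i=(g_i^*-g_i)/w_i$, must therefore satisfy $\dot\lambda_1\ge\dots\ge\dot\lambda_s$. Thus $\nabla_iw_i(\dot\lambda_i-\dot\lambda_k)\le0$ for each $i$, and
\[
\sum_i\nabla_i(g_i-g_i^*)=-\sum_i\nabla_iw_i\dot\lambda_i\ \ge\ -\dot\lambda_k\sum_i\nabla_iw_i=\tfrac12\dot\lambda_kL'(\lambda^*).
\]
If $\lambda^*>0$, then $L'(\lambda^*)=0$. If $\lambda^*=0$, then $L'(0)\ge0$ and $\dot\lambda_k=(1-g_k)/w_k\ge0$. In either case the left side is nonnegative. It is the negative of the left side of \eqref{eq:encompass}, which proves (i). The strict convexity of $L$ then shows that $\lambda^*$ is unique.

\textbf{Part (ii).} Theorem~\ref{th:shape}(ii) gives $\lambda_1>\lambda_2$, so $g\ne g^*$. Hence
\[
\E_a(\widehat y-\widehat y^R)^2\ge\bar\sigma^2\sum_{i\le s}(g_i-g_i^*)^2\mu_i/a_i>0 .
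\]

\textbf{Part (iii).} If $C=I_p$, then $H(XO')=OH(X)$ for every orthogonal $O$. The joint law of $(a,y_{\new},\widehat y,\widehat y^R)$ given $O$ therefore does not depend on $O$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:converse}}

\begin{proof}
Step 2 above did not use the sign of $c_1$. We first show that $\mu_1>\dots>\mu_s$ almost surely. For $i\ne j$, the expectation $\E[\Theta_{ij}\Sigma_{ij}]$ in Lemma~\ref{lem:order} is real analytic in $a\in\mathbb R^s$. At $a=0$, symmetry and $\sum_j\Theta_{1j}\Sigma_{1j}=1$ show that it equals $(1-\E[\Theta_{11}\Sigma_{11}])/(p-1)$. This is negative by the Cauchy--Schwarz inequality, since $\Sigma_0$ is not scalar. So the expectation is nonzero for Lebesgue almost every $a$. The sample eigenvalues have a density, and Lemma~\ref{lem:order} gives the strict ordering.

At $\lambda=0$, the numerator in \eqref{eq:grad} is $\bar\sigma^2\mu_i+c_1\sum_{j>s}(\mu_j-\mu_i)>0$. By \eqref{eq:slope}, $\lambda^*>0$, and so $\sum_i\nabla_iw_i=0$ at $\lambda^*$. There $\alpha_0<0$, which forces $\alpha_1<0$. The numerator in \eqref{eq:grad} is thus strictly decreasing in $i$, and $\nabla_iw_i$ changes sign once, from positive to negative. As $a_i$ is strictly decreasing,
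\[
\sum_i\nabla_ig_i^*=\sum_i\nabla_iw_i(a_i+\lambda^*)>0 .
\]
Hence $L((1-h)g^*)<L(g^*)$ for small $h>0$. This forecast is the combination of Ridge with the base regression $C=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:floor}}

In this subsection $\Sigma=\Lambda\Lambda'+\Sigma_u$. Let $V_\perp=(v_{K+1},\dots,v_p)$. Let $P_F$ be the projection on the columns of $F$, and let $P_K=\sum_{i\le K}\ell_i\ell_i'$. Note that $\Lambda'b_0=\rho$ and $\|b_0\|^2=\rho'\eta=O(1/\psi)$.

We use two published results. First, $\|W\|=O_P(\sqrt n)$ under a finite fourth moment \citep{YBK}. Second, fix a nondegenerate entry law and $\delta>1$. There is $c>0$ such that, for large $N\ge\delta N'$, the sum of an $N\times N'$ matrix with i.i.d.\ entries and any deterministic matrix has smallest singular value at least $c\sqrt N$, with probability at least $1-e^{-cN}$ \citep{Tik}.

\begin{lemma}\label{lem:spec}
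Under Assumption~\ref{as:large}, $s=\min(n,p)$ with probability tending to one, and:
\begin{enumerate}
\item $a_{K+1}=O_P(n)$, $a_s^{-1}=O_P(1/n)$ and $a_K^{-1}=O_P(1/(n\psi))$;
\item $\|\Lambda'V_\perp\|=O_P(1)$ and $\|P_K-P_F\|=O_P(\psi^{-1/2})$;
\item $v_i'\Sigma v_i/a_i=(1+o_P(1))/n$ for $i\le K$;
\item $\sum_{i\le K}(v_i'b_0)^2/a_i=(1+o_P(1))\|\eta\|^2/n$;
\item $\sum_{i>K}a_iv_i'\Sigma v_i=(1+o_P(1))\,n\tr\Sigma_u^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} Weyl's inequality gives $d_{K+1}\le\|U\|=O_P(\sqrt n)$ and $d_K\ge(1+o_P(1))\sqrt{n\psi}-\|U\|$. Write $X=(W+F\Lambda'\Sigma_u^{-1/2})\Sigma_u^{1/2}$ and condition on $F$. Since $\gamma\ne1$, the second cited result applies to the first factor or its transpose. This gives the rank and the bound on $a_s$.

\textbf{Part (ii).} We have $F\Lambda'V_\perp=XV_\perp-UV_\perp$, which has norm $O_P(\sqrt n)$. For $i\le K$, the vector $(I_n-P_F)\ell_i=(I_n-P_F)Uv_i/d_i$ has norm $O_P(\psi^{-1/2})$, and the two projections have equal rank.

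\textbf{Part (iii).} We have $\|F\Lambda'v_i\|=d_i+O_P(\sqrt n)$, so $\|\Lambda'v_i\|^2=(1+o_P(1))a_i/n$. Also $v_i'\Sigma_uv_i\le C_u=o_P(a_i/n)$.

\textbf{Part (iv).} Let $\zeta=F(F'F)^{-1}\eta$. Then $b_0=(X-U)'\zeta$, so $v_i'b_0/d_i=\ell_i'\zeta+O_P(\psi^{-1/2})\|\zeta\|$ for $i\le K$. By (ii), $\|P_K\zeta\|=(1+o_P(1))\|\zeta\|$. Finally, $\|\zeta\|^2=(1+o_P(1))\|\eta\|^2/n$.

\textbf{Part (v).} By (i) and (ii), $\sum_{i>K}a_i\|\Lambda'v_i\|^2=O_P(n)$. The remaining part of the sum is $\|(I_n-P_K)X\Sigma_u^{1/2}\|_F^2$. The matrix $(I_n-P_K)X-U=F\Lambda'-P_KX$ has rank at most $2K$ and norm $O_P(\sqrt n)$, so its Frobenius norm is $O_P(\sqrt n)$. The variable $\|U\Sigma_u^{1/2}\|_F^2$ has mean $n\tr\Sigma_u^2\asymp n^2$ and variance $O(n\tr\Sigma_u^4)=O(n^2)$. The claim follows.
\end{proof}

Define the shrinkage bias of the leading components and the variance of the others by
\[
\mathcal B(g)=\frac1n\sum_{i\le K}r_i^2a_i(v_i'b_0)^2,\qquad
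\mathcal V(g)=\sigma^2\sum_{K<i\le s}\frac{g_i^2\,v_i'\Sigma v_i}{a_i}.
\]

\begin{lemma}\label{lem:risk}
Under Assumption~\ref{as:large}, uniformly over $g\in\G(a)\cup\{g^{PC}\}$,
\[
\mathcal E(g)=(1+o_P(1))\{\mathcal B(g)+\mathcal V(g)\}+b_0'\Sigma_ub_0+\frac{\sigma^2}n\sum_{i\le K}g_i^2+o_P(1/\psi).
\]
\end{lemma}

\begin{proof}
Put $z=b_0-H_gF\rho$. By Assumption~\ref{as:large}(ii) and (iii),
\begin{equation}\label{eq:excess}
\mathcal E(g)=\|\Lambda'z\|^2+(b_0-z)'\Sigma_u(b_0-z)+\sigma^2\sum_{i\le s}\frac{g_i^2\,v_i'\Sigma v_i}{a_i}.
\end{equation}
For $g\in\G(a)$ and $K<i\le s$, the two orderings give $g_{K+1}a_i/a_{K+1}\le g_i\le g_{K+1}$. By Lemma~\ref{lem:spec}(i), $g_{K+1}^2\le O_P(1)\mathcal V$. This is trivially true for $g^{PC}$ as well.

Call a term negligible if it is at most $o_P(1)(\mathcal B+\mathcal V+1/\psi)^{1/2}$ uniformly in $g$. Since $F\rho=Xb_0-Ub_0$, we can write $z=z_1+z_2+z_3+z_4$, where
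\begin{align*}
z_1&=\sum_{i\le K}r_iv_iv_i'b_0,& z_2&=\sum_{K<i\le p}r_iv_iv_i'b_0,\\
z_3&=\sum_{i\le K}\frac{g_i}{d_i}v_i\ell_i'Ub_0,& z_4&=\sum_{K<i\le s}\frac{g_i}{d_i}v_i\ell_i'Ub_0 .
\end{align*}
We bound these with Lemma~\ref{lem:spec}(i) and (ii).

First, $\|Xz_1\|^2=n\mathcal B$ and $\|z_1\|^2\le n\mathcal B/a_K\le O_P(1/\psi)\mathcal B$. Next,
\[
\|z_2\|\le\|V_\perp'\Lambda\eta\|=O_P(1/\psi),\qquad
\|z_4\|\le\frac{g_{K+1}\|Ub_0\|}{d_s}\le O_P(\psi^{-1/2})\mathcal V^{1/2}.
\]
The same orders bound $\|Xz_2\|/\sqrt n$ and $\|Xz_4\|/\sqrt n$, because $\|XV_\perp\|=O_P(\sqrt n)$. Finally, $\|z_3\|\le\|Ub_0\|/d_K=O_P(1/\psi)$. The independence of $U$ and $F$ gives $\E\|P_FUb_0\|^2\le Kb_0'\Sigma_ub_0$, so
\[
\|Xz_3\|\le\|P_FUb_0\|+\|P_K-P_F\|\,\|Ub_0\|=O_P(\psi^{-1/2}+\sqrt n/\psi).
\]

Thus $\|z\|$ is negligible, and $\|Xz\|/\sqrt n$ differs negligibly from $\mathcal B^{1/2}$. Since $F\Lambda'z=Xz-Uz$ and $F'F/n\to I_K$, the same is true of $\|\Lambda'z\|$. Insert these facts and Lemma~\ref{lem:spec}(iii) into \eqref{eq:excess}.
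\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:floor}]
Part (iii) follows from Lemma~\ref{lem:risk}, since $\mathcal B(g^{PC})=\mathcal V(g^{PC})=0$. We prove (i) and (ii) together.

\emph{Upper bound.} For both rules in (ii), $\max_i|\lambda_i/\lambda^\circ-1|\to0$. For Gaussian noise, this follows from Theorem~\ref{th:shape}(ii) and $\lambda^\circ/n\to\infty$. Using $r_i\le\lambda_i/a_i$, $g_i\le a_i/\lambda_i$, and Lemma~\ref{lem:spec}(iv) and (v), we obtain
\[
\mathcal B+\mathcal V\le(1+o_P(1))\left\{\frac{(\lambda^\circ)^2\|\eta\|^2}{n^2}+\frac{\sigma^2n\tr\Sigma_u^2}{(\lambda^\circ)^2}\right\}=(1+o_P(1))\Delta .
\]
By Lemma~\ref{lem:risk}, both rules have excess MSE at most $\mathcal E_0+\Delta+o_P(1/\psi)$.

\emph{Lower bound.} By Theorem~\ref{th:shape}, it suffices to bound the minimum of $\mathcal E$ over $\G(a)$. For any $g\in\G(a)$, the ordering of the penalties gives
\[
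r_i\ge\frac{a_Kr_K}{a_i}\quad(i\le K),\qquad g_i\ge\frac{a_i}{a_{K+1}+\lambda_K}\quad(i>K).
\]
By Lemma~\ref{lem:spec}(iv) and (v),
\begin{align}
\mathcal B&\ge(1+o_P(1))\,(a_Kr_K/n)^2\|\eta\|^2,\label{eq:Blow}\\
\mathcal V&\ge(1+o_P(1))\,\frac{\sigma^2n\tr\Sigma_u^2}{(a_{K+1}+\lambda_K)^2}.\label{eq:Vlow}
\end{align}
Now let $g$ be the minimizer. The upper bound and Lemma~\ref{lem:risk} imply $\mathcal B+\mathcal V=O_P(1/\psi)$. Since $n/(a_K\|\eta\|)=O_P(1)$, \eqref{eq:Blow} forces $r_K=o_P(1)$. Hence $g_i\to1$ in probability for all $i\le K$, and $a_Kr_K=\lambda_Kg_K=(1+o_P(1))\lambda_K$. Similarly, \eqref{eq:Vlow} forces $\lambda_K/n\to\infty$ in probability. Therefore
\[
\mathcal B+\mathcal V\ge(1+o_P(1))\left\{\frac{\lambda_K^2\|\eta\|^2}{n^2}+\frac{\sigma^2n\tr\Sigma_u^2}{\lambda_K^2}\right\}\ge(1+o_P(1))\Delta,
\]
by the inequality of arithmetic and geometric means. Lemma~\ref{lem:risk} gives $\mathcal E(g)\ge\mathcal E_0+\Delta+o_P(1/\psi)$.
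\end{proof}

\end{document}
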